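# Sufficient Matrices Are Necessary for Uniform Linear Convergence of the Zhang–Wright Interior-Point Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Billups and Ferris showed that the infeasible interior-point algorithms of Zhang and Wright reduce their merit function Q-linearly from any positive starting point, provided the complementarity problem is feasible and monotone. We determine exactly how far monotonicity can be relaxed if the rate is to be uniform over bounded sets of feasible right-hand sides. Fix any $P_0$-matrix, any box without free variables, and any positive starting point. If the matrix is sufficient, accuracy $\epsilon$ is reached in $O(\log(1/\epsilon))$ iterations. We prove that otherwise the worst case over a bounded set of feasible right-hand sides is $\Omega(\epsilon^{-1/2})$ iterations when the safe steps use a fixed centering parameter, and $\Omega(\log^2(1/\epsilon))$ for every admissible choice of centering parameters. The exponent $1/2$ is attained by a $2\times2$ matrix. We also prove that the merit function tends to zero for all such boxes and all feasible right-hand sides if and only if the matrix is row sufficient.

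## 1 Introduction

An algorithm that is warm-started is usually applied to a whole family of related problems. Two properties are then desirable: it should accept any starting point, and its rate of convergence should not deteriorate as the right-hand side varies in a bounded set.

Billups and Ferris [BF93] established the first property for the algorithms of Zhang [Zha94] and Wright [Wri94], and used it to treat the box-constrained linear complementarity problem. Their analysis assumes monotonicity. We ask which matrices allow both properties.

Much is known in the positive direction. Kojima, Megiddo, Noma and Yoshise [KMNY91] extended interior-point complexity theory to $P_*$-matrices. Väliaho [Väl96] proved that these are the sufficient matrices of Cottle, Pang and Venkateswaran [CPV89]. Infeasible algorithms for this class appear in [PS97a, PS97b, SWM98], and recent work includes [EV26, LY26, MVV26]. For row sufficient matrices, Ye's algorithm for stationary points [Ye93] applies, with a bound polynomial in $1/\epsilon$.

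These results leave open whether sufficiency is needed by the algorithms or only by their analysis. Negative results such as the exponential iteration bound of [ABGJ18] and the exponentially large handicaps of [dKE11] concern specially constructed matrices of growing order. We know of no earlier lower bound that applies to every fixed nonsufficient matrix.

Our main result, Theorem 5.1, is such a bound. For every nonsufficient $P_0$-matrix, every box and every positive starting point, the algorithms with fixed centering need $\Omega(\epsilon^{-1/2})$ iterations in the worst case over a bounded set of feasible right-hand sides. Thus no matrix has a worst-case complexity strictly between the orders $\log(1/\epsilon)$ and $\epsilon^{-1/2}$. Varying the centering parameter does not restore a logarithmic bound.

The obstruction is always the same. After a principal pivot, one variable drives another and receives no direct feedback from it. Either this prevents convergence altogether, or the driven variable must grow by a factor of order $\epsilon^{-1/2}$ while the merit function changes by only a constant factor. With fixed centering, the line search makes this growth arithmetic rather than geometric.

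Section 2 states the algorithms in a common form. Section 3 proves the positive results. Section 4 finds the two variables just described and characterizes convergence. Section 5 proves the lower bound and shows that its exponent is sharp.

Norms are Euclidean, $e$ is the vector of ones, $s\circ t$ is the componentwise product, and $(x;y)$ denotes concatenation. The letters $c,C$ denote positive constants whose values may change between occurrences. They, and the constants implied by $O(\cdot)$, may depend on the matrix, the box, the starting point, the fixed parameters of the algorithm, and a bound on the right-hand side. We write $s\asymp t$ for $ct\le s\le Ct$.

## 2 The Algorithms for the Box-Constrained LCP

The box-constrained linear complementarity problem is given by $M\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and a box $\prod_i[l_i,u_i]$. Here $l_i<u_i$ and, as in [BF93], at least one of each pair of bounds is finite. We seek $z$ in the box with $Mz+q=w-v$, where $w,v\ge0$ are complementary to the lower and upper bounds.

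By reflecting and translating variables we may take $l=0$. Let $H=\{i:u_i<\infty\}$ and $m=n+|H|$, and let $E$ consist of the columns of the identity indexed by $H$. With $x=(z;v_H)$ and $y=(w;u_H-z_H)$, the problem becomes

$$y=\hat Mx+\hat q,\quad (x,y)\ge0,\quad x^\top y=0,\qquad \hat M=\begin{pmatrix}M&E\\-E^\top&0\end{pmatrix},\quad \hat q=\begin{pmatrix}q\\u_H\end{pmatrix}.\tag{1}$$

This is the reformulation of [BF93, Section 4]. The standard LCP is the case $H=\emptyset$. For $i\in H$, let $\hat\imath$ be the index of the pair $(v_i,u_i-z_i)$. We call $q$ *feasible* if the linear equation in (1) has a nonnegative solution.

We use the following standard facts [CPS92, KMNY91]. A matrix $A$ is a *$P_0$-matrix* if its principal minors are nonnegative. Equivalently,

$$\text{for every } s\ne0 \text{ there is an } i \text{ with } s_i\neq0 \text{ and } s_i(As)_i\ge0.\tag{2}$$

This is also equivalent to nonsingularity of $A+D$ for all positive diagonal $D$. The class is closed under transposition, principal submatrices, principal pivots, and changing the sign of a row and the corresponding column.

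The matrix $A$ is *column sufficient* if $s\circ As\le0$ implies $s\circ As=0$. It is *row sufficient* if $A^\top$ is column sufficient, and *sufficient* if it is both. A feasible LCP with a row sufficient matrix is solvable [CPV89]. By [Väl96], a sufficient matrix satisfies, for some $\kappa\ge0$,

$$s^\top As\ge-4\kappa\sum_i\max\{s_i(As)_i,0\}\quad\text{for all } s.\tag{3}$$

The following assumption holds throughout. Without it, the Newton system below is singular at some positive points.

**Assumption 2.1** *$M$ is a $P_0$-matrix.*

For $s=(z;v_H)$ and $i\in H$, components $i$ and $\hat\imath$ of $s\circ\hat Ms$ add up to $z_i(Mz)_i$. The same holds for the transposes. It follows that $\hat M$ inherits from $M$ each of (2), (3) and row sufficiency.

Define
$$\mu=x^\top y/m,\qquad \phi=x^\top y+\|y-\hat Mx-\hat q\|,\qquad r^0=y^0-\hat Mx^0-\hat q.$$
Let $\nu_k=\prod_{j<k}(1-\alpha_j)$, where $\alpha_j$ are the steplengths. An argument $\alpha$ indicates evaluation at $(x^k,y^k)+\alpha(\Delta x,\Delta y)$.

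**Algorithm 1**

Given $(x^0,y^0)>0$, $\sigma\in(0,1/2]$, $\rho\in(0,1)$, $\beta\in(0,1]$, and $0<\gamma\le\gamma_{-1}<1$ with $x^0\circ y^0\ge\gamma_{-1}\mu_0e$, repeat the following for $k=0,1,\dots$ while $\phi_k>0$.

1. Choose $\sigma_k\in(0,1/2]$, $\gamma_k\in[\gamma,\gamma_{k-1}]$ and $\lambda_k\in[\beta\nu_k\mu_0,\mu_k]$. Solve
$$\Delta y=\hat M\Delta x-\nu_kr^0,\qquad y^k\circ\Delta x+x^k\circ\Delta y=\sigma_k\mu_ke-x^k\circ y^k.\tag{4}$$
2. Take the steplength $\alpha_k\in[0,1]$ that minimizes $\phi(\alpha)$ subject to $(x(\alpha),y(\alpha))\ge0$ and
$$\mu(\alpha)\ge(1-\alpha)\lambda_k,\tag{5a}$$
$$x_i(\alpha)y_i(\alpha)\ge\gamma_k\mu(\alpha),\quad i=1,\dots,m.\tag{5b}$$

Every step taken must be of one of two kinds.

- A *safe step* has $\sigma_k\ge\sigma$, $\gamma_k=\gamma_{k-1}$ and, if $k\ge1$, $\lambda_k\ge(1-\alpha_{k-1})\lambda_{k-1}$.
- A *fast step* has $\sigma_k=\mu_k$ and achieves $\phi_{k+1}\le\rho\phi_k$.

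If $\mu_{k+1}=0$, then (5a) gives $\nu_{k+1}=0$ and the problem is solved. Otherwise the new iterate is positive.

Zhang's algorithm, as in [BF93, Theorem 2.8], takes only safe steps with $\lambda_k=\nu_k\mu_0$. Wright's algorithm and its box-constrained version, with the gap condition in the form [BF93, (36c)], use $\lambda_k=(1-\beta_k)\mu_k$. Here $\beta_k=0$ in safe steps and $\beta_k=\gamma^t$ in the $t$-th fast step, so we may take $\beta=\prod_{t\ge1}(1-\gamma^t)$. We assume that their threshold for attempting a fast step is at most $1/2$.

A *run* is any sequence generated by Algorithm 1. It has *fixed centering* if $\sigma_k=\sigma$ in all safe steps. Its *trajectory* is the polygonal path through the iterates. Along step $k$ we put $\nu=(1-\alpha)\nu_k$.

Suppressing the iteration index, define
$$\xi_i=\frac{\Delta x_i}{x_i},\qquad \zeta_i=\frac{\Delta y_i}{y_i},\qquad g_i=\xi_i+\zeta_i=\frac{\sigma_k\mu}{x_iy_i}-1,\qquad \pi_i=\Delta x_i\Delta y_i,\qquad\bar\pi=\frac1m\sum_i\pi_i.$$
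Then $-1<g_i\le1/\gamma$. For every $\omega$, equation (4) gives

$$x_i(\alpha)y_i(\alpha)-\omega\mu(\alpha)=(1-\alpha)(x_iy_i-\omega\mu)+\alpha(1-\omega)\sigma_k\mu+\alpha^2(\pi_i-\omega\bar\pi),\tag{6}$$
$$\mu(\alpha)-(1-\alpha)\lambda_k=(1-\alpha)(\mu-\lambda_k)+\alpha\sigma_k\mu+\alpha^2\bar\pi.\tag{7}$$

**Lemma 2.2** *Every run has the following properties.*

1. *Along the trajectory, $y=\hat Mx+\hat q+\nu r^0$, $\ \gamma\mu\le x_iy_i\le m\mu$, $\ \nu\le C\mu$, and $\phi\asymp\mu$.*
2. *The function $\phi$ is nonincreasing along the trajectory, and $\phi_{k+1}\le(1-\alpha_k/4)\phi_k$.*
3. *From any point of a step to a later point of that step, no coordinate grows by more than the factor $G=2+1/\gamma$.*
4. *If a safe step has $|\xi_i|,|\zeta_i|\le K$ for all $i$, where $K\ge1$, then $\alpha_k\ge c/K^2$.*

**Proof** After division by $\alpha^2$, the right sides of (7) and of (6) with $\omega=\gamma_k$ are nonincreasing on $(0,1]$. The admissible steplengths therefore form an interval containing $0$. So (5) holds along the whole step, which gives Statement 1.

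The function $\phi(\alpha)$ is quadratic on $[0,1]$, with $\phi'(0)\le-\phi_k/2$. Minimality gives $\phi'(\alpha_k)\le0$. Statement 2 follows because $\phi'$ is affine.

For Statement 3, the nonnegative numbers $x_i(\alpha)/x_i$ and $y_i(\alpha)/y_i$ have sum $2+\alpha g_i\le G$, and each is monotone in $\alpha$.

In Statement 4 we have $|\pi_i|\le m\mu K^2$ and $|\bar\pi|\le\mu K^2$. By (6) and (7), every nonnegative $\alpha<\sigma(1-\gamma_{-1})/((m+1)K^2)$ is admissible. Such an $\alpha$ also satisfies $\phi'(\alpha)\le-m\mu/2+2\alpha m\mu K^2<0$. □

## 3 Convergence for Sufficient and Row Sufficient Matrices

The first theorem uses the standard arguments of [Zha94, PS97b]. We include the proof to verify that the rate is uniform in $q$.

**Theorem 3.1** *Let $M$ be sufficient. Fix the box, the starting point, the parameters, and a bounded set $Q$ of feasible right-hand sides. There is a $\delta>0$ such that every run with $q\in Q$ satisfies $\phi_{k+1}\le(1-\delta)\phi_k$ for all $k$.*

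**Proof** Problem (1) is solvable. By Carathéodory's theorem, it has a solution $(x^*,y^*)$ whose nonzero entries correspond to linearly independent columns of $(-\hat M,I)$. Hence $\|(x^*;y^*)\|\le C$.

At an iterate $(x,y)$, put $(\tilde x,\tilde y)=\nu(x^0,y^0)+(1-\nu)(x^*,y^*)$. Then $y-\tilde y=\hat M(x-\tilde x)$ and $\tilde x^\top\tilde y\le C\nu$. Also $(x_i-\tilde x_i)(y_i-\tilde y_i)\le x_iy_i+\tilde x_i\tilde y_i$. By (3),
$$\nu(x^\top y^0+y^\top x^0)\le x^\top\tilde y+y^\top\tilde x\le(1+4\kappa)(x^\top y+\tilde x^\top\tilde y)\le C\mu.$$
Since $x_iy_i\ge\gamma\mu$, both $\nu/x_i$ and $\nu/y_i$ are $O(1)$.

The vectors $s=\Delta x+\nu(x^0-x^*)$ and $t=\Delta y+\nu(y^0-y^*)$ satisfy $t=\hat Ms$ and $s_i/x_i+t_i/y_i=O(1)$. Thus $s_it_i\le C\mu$ for all $i$, and (3) then gives $s_it_i\ge-C\mu$. The numbers $s_i/x_i$ and $t_i/y_i$ have bounded sum and product, so they are bounded. Hence $\xi$ and $\zeta$ are bounded.

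Lemma 2.2(2) and (4) now give the result for safe steps. For fast steps it holds by definition. □

Convergence without a rate requires less.

**Theorem 3.2** *Suppose that $M$ is row sufficient or that the box is bounded. Then, for feasible $q$, every run either stops at a solution or has $\phi_k\to0$.*

**Proof** Suppose not. Then only finitely many steps are fast, $\sum_k\alpha_k<\infty$, and the products $x_i^ky_i^k$ are bounded above and away from zero. It suffices to show that the iterates are bounded. They then lie in a compact subset of the open orthant, so $\xi,\zeta$ are bounded, and Lemma 2.2(4) contradicts $\alpha_k\to0$.

For a bounded box, $x_i+y_{\hat\imath}$ is a convex combination of $u_i$ and its initial value. Thus $z$ and all $y_{\hat\imath}$ are bounded, and so is $w-v$. Moreover $\max(x_i,y_{\hat\imath})\ge c$, so $\min(w_i,v_i)$ is bounded. This settles that case.

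Let $M$ be row sufficient and let $\mathcal L=\{(s,\hat Ms):s\in\mathbb R^m\}$. The next two properties follow from (2) and row sufficiency. Both survive an exchange of the two coordinates in any pair.

- (P) No nonzero $(s,t)\in\mathcal L$ has, for every $i$, either $s_it_i<0$ or $s_i=t_i=0$.
- (R) If $(s',t')\in\mathcal L^\perp$ and $s'\circ t'\ge0$, then $s'\circ t'=0$.

Choose $k_0$ so that $\alpha_k\le1/2$ for $k\ge k_0$. For $k\geq k_0$, let $(\tilde x^k,\tilde y^k)$ be the convex combination of iterate $k_0$ and a fixed feasible point that gives weight $\prod_{k_0\le j<k}(1-\alpha_j)$ to the former. Its entries are bounded above and away from zero, and $d^k=(x^k-\tilde x^k,y^k-\tilde y^k)$ lies in $\mathcal L$.

Suppose the iterates are unbounded. After passing to a subsequence and exchanging coordinates, there is a nonempty set $I$ such that $x_i^k\to\infty$ and $y_i^k\to0$ for $i\in I$, while all coordinates in the complement $\bar I$ are bounded. For large $k$, the $y_I$-part of $d^k$ is negative.

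Subtract from $d^k$ a bounded element of $\mathcal L$ that agrees with it outside the $x_I$-part. For large $k$ this produces $(p,0)\in\mathcal L$ with $p_I>0$ and $p_{\bar I}=0$.

Consider the subspace
$$\mathcal W=\{(s'_I,t'_I):(s',t')\in\mathcal L^\perp,\ s'_{\bar I}=t'_{\bar I}\}.$$
It contains no nonzero nonnegative vector. Indeed, for a nonnegative one, (R) gives $s'_{\bar I}=t'_{\bar I}=0$. Orthogonality to $(p,0)$ gives $s'_I=0$, and orthogonality to $d^k$ then gives $t'_I=0$.

By Stiemke's theorem of the alternative, $\mathcal W^\perp$ contains a positive vector. Equivalently, some $(s,t)\in\mathcal L$ has $(s_I,t_I)>0$ and $s_{\bar I}=-t_{\bar I}$. Subtracting a large multiple of $(p,0)$ contradicts (P). □

## 4 A Normal Form for Nonsufficient Matrices

A *representation* is a matrix $B$ obtained from $M$ by principal pivots and by reflections $z_i\mapsto u_i-z_i$ with $i\in H$. A reflection changes the signs of row $i$ and column $i$, and commutes with pivoting.

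These operations only rename the coordinates of $(x,y)$, and they preserve the complementary pairs. In the new names, a run satisfies

$$y=Ax+b+\nu r,\qquad \Delta y=A\Delta x-\nu r,\qquad r=y^0-Ax^0-b.\tag{8}$$

Here $A$ is an $m\times m$ $P_0$-matrix with leading block $B$. We keep the original merit function, so (6), (7) and the estimates of Lemma 2.2 remain valid.

The vector $(b_1,\dots,b_n)$ is an invertible affine function of $q$. For $i\in H$ and $j\in\{1,\dots,n\}\setminus H$, inspection of (1) gives

$$(b_{\hat\imath},A_{\hat\imath j},A_{j\hat\imath})=\begin{cases}(u_i-b_i,-B_{ij},-B_{ji})&\text{if } i \text{ is in the pivot set},\\(u_i,0,0)&\text{otherwise}.\end{cases}\tag{9}$$

Call an ordered pair $(i,j)$ a *link* of $B$ if
$$B_{ij}=0,\qquad B_{ji}\ne0,\qquad B_{ii}B_{jj}=0.$$
The next lemma is a form of the characterization of sufficiency by $2\times2$ submatrices due to Cottle and Guu [CG92].

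**Lemma 4.1** *If $M$ is not column sufficient, some principal pivot transform $B$ of $M$ has a link $(i,j)$ with $B_{ii}=0$. If $M$ is not row sufficient, some such $B$ has a link $(i,j)$ with $B_{jj}=0$.*

**Proof** Among all transforms $B$ and vectors $s$ with $0\ne s\circ Bs\le0$, choose a pair for which the support $S$ of $s$ is smallest. Let $Z=\{i\in S:(Bs)_i=0\}$. For $i\in Z$ we have $B_{ii}=0$, since otherwise a pivot on $i$ would shrink the support.

If $B_{SZ}=0$, the principal submatrix on the nonempty set $S\setminus Z$ violates (2). Hence $B_{ji}\ne0$ for some $i\in Z$ and $j\in S$. Then $B_{ij}=0$, since otherwise a pivot on $\{i,j\}$ would shrink the support.

The second assertion follows by applying the first to $M^\top$, because pivoting commutes with transposition up to signs. □

We also need to control the signs without changing the box.

**Lemma 4.2** *If $M$ is not sufficient, some representation $B$ has, after renumbering, a link $(1,2)$ of one of the following types.*

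- *Type I: $B_{21}>0$.*
- *Type II: $2\notin H$, row 2 of $B$ is nonpositive, column 2 is nonnegative, and both vanish on $H$.*

**Proof** Suppose no representation has a link of Type I. Then every link $(i,j)$ of every representation satisfies

$$B_{ji}<0,\qquad i,j\notin H,\qquad B_{jj}=0.\tag{10}$$

Indeed, the sign of the link could be reversed by a reflection if $i$ or $j$ were in $H$, and by a pivot on $j$ if $B_{jj}>0$.

Fix a representation with a link, and let $T$ be the set of second indices of its links. Let $(i,j)$ be a link and suppose $B_{jk}\ne0$. We claim that $B_{jk}<0$ and $k\notin H$.

If $B_{kj}=0$, then $(k,j)$ is a link and (10) applies. Otherwise we can pivot on $\{j,k\}$. Since $B_{jj}=B_{ij}=0$, the resulting matrix $B'$ has
$$B'_{kk}=0,\qquad B'_{ik}=0,\qquad B'_{ki}=-B_{ji}/B_{jk}.$$
The claim follows by applying (10) to the link $(i,k)$ of $B'$.

Thus all rows indexed by $T$ are nonpositive and vanish on $H$. Applying (2) to $B_{TT}^\top$ with $s=e$ shows that some column $j$ of $B_{TT}$ is zero.

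For this $j$, suppose $B_{kj}\ne0$. Then $k\notin T$, so $(j,k)$ is not a link, and therefore $B_{jk}\ne0$. By the claim, $k\notin H$ and $B_{jk}<0$. The principal minor $-B_{jk}B_{kj}$ is nonnegative, so $B_{kj}>0$. Any link with second index $j$ is therefore of Type II. □

Fix such a representation and let $J=\{3,\dots,m\}$. Choose $\bar b>0$ with $2\bar b\le u_i$ for all $i\in H$. We shall always take $|b_1|,|b_2|\le\bar b$ and $b_3=\dots=b_n=\bar b$. The corresponding vectors $q$ form a bounded set $Q_0$, and by (9),
$$b_j\ge\bar b\qquad(j\in J).$$

The next lemma locates a point of the trajectory without any knowledge of its history. It adapts the usual proof that weighted centers of a $P_0$ problem are unique [KMNY91].

**Lemma 4.3** *Let $(x,y)>0$ be on the trajectory, let $\tilde x>0$, and put $\tilde y=A\tilde x+b+\nu r$. Suppose that $\tilde x_i\tilde y_i\ge m\mu$ whenever $\tilde x_i<x_i$, and that $\tilde x_i\tilde y_i\le\gamma\mu$ whenever $\tilde x_i>x_i$. Then $\tilde x=x$.*

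**Proof** Otherwise (2) gives an $i$ with $\tilde x_i\ne x_i$ and $(\tilde x_i-x_i)(\tilde y_i-y_i)\ge0$. If $\tilde x_i<x_i$, then $\tilde x_i\tilde y_i<x_iy_i\le m\mu$. If $\tilde x_i>x_i$, then $\tilde x_i\tilde y_i>x_iy_i\ge\gamma\mu$. Both are excluded. □

**Lemma 4.4** *For a link of Type II, the problem with $b_1=b_2=0$ is solvable, but every run has $\phi_k\ge c$ for all $k$.*

**Proof** The point $(0,b)$ is a solution. By (9), row 2 of $A$ is nonpositive and column 2 is nonnegative.

Consider a point of the trajectory with $\mu>0$ small. From $0<y_2\le A_{21}x_1+C\mu$ and $A_{21}<0$ we obtain $x_1=O(\mu)$.

Put $\tilde x_1=x_1$, $\tilde x_2=x_2$ and $\tilde x_j=\min(x_j,2m\mu/\bar b)$ for $j\in J$. Then $\tilde y_j\ge\bar b-C\mu\ge\bar b/2$ for $j\in J$, so Lemma 4.3 gives $x_J=O(\mu)$. Since $A_{12}=0$, also $y_1=O(\mu)$.

Hence $\gamma\mu\le x_1y_1\le C\mu^2$. Thus $\mu$ avoids an interval $(0,c)$, and by continuity it cannot reach $0$. □

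**Theorem 4.5** *Algorithm 1 drives $\phi$ to zero for every box, every feasible $q$ and every positive starting point if and only if $M$ is row sufficient. If $M$ is not row sufficient, there is a solvable problem with matrix $M$ on which it fails from every positive starting point.*

**Proof** One direction is Theorem 3.2. For the other, Lemma 4.1 gives a transform $B$ with a link $(1,2)$ and $B_{22}=0$. Since $B_{2k}B_{k2}\le0$ for all $k$, there is a diagonal sign matrix $D$ such that $DBD$ has nonpositive row 2 and nonnegative column 2. For the box $\{z:Dz\ge0\}$ this link is of Type II, and Lemma 4.4 applies. □

The use of sign changes together with pivots to characterize row sufficiency is due to Adler, Cottle and Verma [ACV09]. Their characterizations concern existence of solutions, whereas the problems in Theorem 4.5 have solutions that the algorithm fails to find.

## 5 The Lower Bound

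**Theorem 5.1** *Let $M$ be a $P_0$-matrix that is not sufficient. Fix any box, any positive starting point, and the parameters of Algorithm 1. There are a bounded set $Q_0$ and constants $c,\epsilon_0>0$ such that, for each $\epsilon\in(0,\epsilon_0)$, some feasible $q\in Q_0$ has both of the following properties.*

1. *Every run needs at least $c\log^2(1/\epsilon)$ iterations to achieve $\phi_k\le\epsilon$.*
2. *Every run with fixed centering needs at least $c\,\epsilon^{-1/2}$ iterations to do so.*

A run that never achieves $\phi_k\le\epsilon$ counts as needing infinitely many iterations. Lemma 4.4 therefore settles Type II. By Theorem 3.2, that type cannot occur if the box is bounded or $M$ is row sufficient.

Assume from now on that the link is of Type I, and write
$$\begin{pmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{pmatrix}=\begin{pmatrix}a&0\\f&d\end{pmatrix},\qquad f>0,\quad a,d\ge0,\quad ad=0.$$

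We use a small constant $\tau>0$ and put $\eta=9\epsilon$. We first choose $\tau$ sufficiently small, and then take $\eta$ sufficiently small in terms of $\tau$. In the estimates below, $c$, $C$ and all implied constants are independent of both.

Define
$$(\theta,b_1)=\begin{cases}(\tau,\ \eta/\tau)&\text{if } a=0,\\(\sqrt{\eta/a},\ 0)&\text{if } a>0,\end{cases}\qquad b_2=-f\theta,\qquad\Gamma=\tau^2\eta^{-1/2}.$$
In both cases $a\theta+b_1=\eta/\theta$. For small $\eta$ we have $\Gamma\ge1$ and

$$\theta\le\tau,\qquad\frac\eta\theta\le\tau,\qquad\frac{\Gamma\eta}\theta\le C\tau,\qquad\frac{d\,\Gamma^2\eta}{\theta^2}\le C\tau,\qquad\Gamma^2\eta\le\tau.\tag{11}$$

In particular, a term $O(\eta)$ has relative size $O(\tau)$ compared with either $\theta$ or $\eta/\theta$.

The problem is strictly feasible: take $x_1=2\theta$ and all other $x_i$ positive and sufficiently small.

Consider a run that achieves $\phi\le\epsilon$. We measure its progress by
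$$h=\theta x_2/\eta.$$
Let $L=5/\gamma$, and let $P$ be the first point of the trajectory with $\mu=L\eta$. It exists by continuity, since $\epsilon<L\eta<\mu_0$.

**Lemma 5.2** *At $P$ we have $h\le C$. There is a first later point $P'$ with $h=\Gamma$. On the arc from $P$ to $P'$ we have $\phi>\epsilon$ and*

$$\mu\asymp\eta,\quad x_1\asymp\theta,\quad y_1\asymp\eta/\theta,\quad y_2\asymp\theta/h,\quad h\ge c,\quad x_2=O(\tau),\quad x_J=O(\eta),\quad y_J\ge\tfrac12\bar be.\tag{12}$$

**Proof** By Lemma 2.2, $\mu\le C_0\eta$ from $P$ onward, for a constant $C_0\ge1$. At such a point with $\mu>0$, put $\tilde x_j=\min(x_j,2m\mu/\bar b)$ for $j\in J$. For any positive $\tilde x_1,\tilde x_2=O(\tau)$, the vector $\tilde y$ of Lemma 4.3 satisfies

$$\tilde y_1=a\tilde x_1+b_1+O(\eta),\qquad\tilde y_2=f(\tilde x_1-\theta)+d\tilde x_2+O(\eta),\qquad\tilde y_J\ge\tfrac12\bar be.\tag{13}$$

So the hypothesis of Lemma 4.3 holds for the indices in $J$. Note also that $\tilde x_1\ge\theta$ implies $\tilde y_1\ge\eta/(2\theta)$.

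At $P$, let $\tilde x_1$ be the projection of $x_1$ onto $[2\theta,2mL\theta]$, and let $\tilde x_2=\min(x_2,2mL\eta/(f\theta))$. There are three conditions to check.

- If $\tilde x_1>x_1$, then $\tilde x_1=2\theta$ and $\tilde x_1\tilde y_1\le4\eta+O(\tau\eta)\le5\eta=\gamma\mu$.
- If $\tilde x_1<x_1$, then $\tilde x_1\tilde y_1\ge mL\eta=m\mu$.
- If $\tilde x_2<x_2$, then $\tilde x_2\tilde y_2\ge m\mu$, because $\tilde y_2\ge f\theta/2$.

Hence $\tilde x=x$, and $h\le2mL/f<\Gamma$ at $P$.

Now take any point from $P$ onward with $\mu>0$ and $h\le\Gamma$. By (11), $x_2=O(\tau)$ and $dx_2=O(\tau\theta)$. Apply Lemma 4.3 with $\tilde x_2=x_2$ and $\tilde x_1=\min(x_1,2mC_0\theta)$. Again $\tilde x=x$. So $x_1=O(\theta)$, $x_J=O(\eta)$, and (13) holds for $(x,y)$.

From $y_2>0$ we get $x_1\ge\theta/2$, and then $\eta/(4\theta)\le y_1\le C\eta/\theta$. Thus
$$\phi\ge m\mu\ge x_1y_1\ge\eta/8>\epsilon.$$
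Also $x_2y_2\asymp\eta$ gives $y_2\asymp\theta/h$, and $y_2=O(\theta)$ gives $h\ge c$.

The trajectory reaches a point with $\phi=\epsilon$, so $h$ must reach $\Gamma$ before that point. □

By Lemma 2.2(3), the arc contains iterates when $\Gamma$ is large. Let their indices be $k_1,\dots,k_2$, and call the steps $k_1\le k<k_2$ *inner*. Since $\phi\asymp\eta$ on the arc, Lemma 2.2 gives

$$h_{k_1}\le C,\qquad h_{k_2}\ge\Gamma/G,\qquad\sum_{k\text{ inner}}\alpha_k\le C,\qquad\#\{\text{fast inner steps}\}\le C.\tag{14}$$

We next estimate the search direction on the arc.

**Lemma 5.3** *At every inner step, $|\xi_1|+|\zeta_1|\le C$ and*

$$\xi_1=\chi g_1+O(\tau),\qquad\xi_2=-\Lambda\xi_1+O(1),\qquad\|\zeta_J\|\le C\tau(1+|\xi_2|),\tag{15}$$

*for some $\chi\in[c,1]$ and some $\Lambda\asymp h$.*

**Proof** Use $\Delta y=A\Delta x-\nu r$ together with (12). The rows in $J$ give
$$\|\zeta_J\|\le C(\theta|\xi_1|+x_2|\xi_2|+\eta\|\xi_J\|+\eta).$$
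Since $\xi_J=g_J-\zeta_J$ and $\eta$ is small, this implies

$$\|\zeta_J\|\le C(\theta|\xi_1|+x_2|\xi_2|+\eta).\tag{16}$$

So $\|\Delta x_J\|+\nu=O(\eta W)$, where $W=1+\theta|\xi_1|+x_2|\xi_2|$. Dividing rows 1 and 2 by $y_1$ and $y_2$ gives

$$(1+ax_1/y_1)\,\xi_1=g_1+O(\theta W),\tag{17}$$
$$(1+dx_2/y_2)\,\xi_2=g_2-(fx_1/y_2)\,\xi_1+O(x_2W).\tag{18}$$

By (11) and (12), $ax_1/y_1=O(1)$, $dx_2/y_2=O(\tau)$ and $fx_1/y_2\asymp h$.

Since $x_2=O(\tau)$ and $h\ge c$, equation (18) gives $|\xi_2|\le Ch(1+|\xi_1|)$. Using $\eta h^2\le\tau$, we obtain
$$\theta W=\theta+\theta^2|\xi_1|+\eta h|\xi_2|\le C\tau(1+|\xi_1|).$$
Now (17) shows that $\xi_1$, and hence $\zeta_1$, is bounded. It also gives the first relation in (15).

Equation (18) becomes $(1+O(\tau))\xi_2=-(fx_1/y_2)\xi_1+O(1)$, which is the second relation. The third follows from (16). □

Call step $k$ *blocked* if, at $\alpha_k$, equality holds in (5a) or in (5b) for $i=2$.

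**Lemma 5.4** *There is a constant $K_0$, independent of $\tau$ and $\eta$, such that every inner step $k$ with $\xi_2\ge K_0$ has the following properties.*

1. *For each $\omega\in[\gamma,1]$, if $x_1y_1\ge\omega\mu$ before the step, then the same holds after it.*
2. *The step is blocked.*
3. *If the step is safe and step $k-1$ was blocked, then $\alpha_k\le C/\xi_2^2$.*

**Proof** Take $K_0\ge2/\gamma$. Then $\zeta_2=g_2-\xi_2\le-\xi_2/2<-1$, and so $\pi_2\le-\gamma\mu\xi_2^2/2$. By Lemma 5.3,
$$\sum_{i\ne2}|\pi_i|\le C\mu(1+\tau\xi_2^2)\le\frac{\gamma}{4m}|\pi_2|$$
when $K_0$ is large and $\tau$ is small. Therefore $\frac34|\pi_2|\le-m\bar\pi\le\frac54|\pi_2|$. As $m\ge2$, for all $\omega\in[\gamma,1]$ we have

$$\bar\pi\le-c\mu\xi_2^2,\qquad\pi_2-\omega\bar\pi\le-c\mu\xi_2^2,\qquad\pi_i-\omega\bar\pi>0\quad(i\ne2).\tag{19}$$

Statement 1 now follows from (6).

Since $\bar\pi<0$, the function $\phi(\alpha)$ is strictly decreasing, so $\alpha_k$ is the largest admissible steplength. It is positive, and it is less than $1$ because $\zeta_2<-1$. The next iterate lies on the arc and so is positive. By (6) and (19), the constraints (5b) with $i\ne2$ are strict there. This proves Statement 2.

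Under the hypothesis of Statement 3, the definition of a safe step shows that $x_2y_2=\gamma_k\mu$ or $\lambda_k=\mu$ at iterate $k$. The first term on the right of (6), with $i=2$ and $\omega=\gamma_k$, or of (7) therefore vanishes. In either case (19) gives $0\le\alpha_k\mu-c\alpha_k^2\mu\xi_2^2$. □

**Proof of Theorem 5.1** It suffices to bound $N=k_2-k_1$ from below.

*Statement 1.* For an inner step, put $t_k=\alpha_k\xi_2$. Then $h_{k+1}/h_k=1+t_k\in(0,G]$, and
$$\frac{x_2^{k+1}y_2^{k+1}}{x_2^ky_2^k}=1-t_k^2+\alpha_kg_2(1+t_k)\le\exp(C\alpha_k-t_k^2).$$
Because $x_2y_2\asymp\eta$ on the arc, (14) gives $\sum t_k^2\le C$. It also gives $\sum t_k\ge\log(c\Gamma)$. By the Cauchy–Schwarz inequality, $N\ge c\log^2\Gamma$ for large $\Gamma$. Once $\tau$ is fixed, this is Statement 1.

*Statement 2.* Suppose the run has fixed centering. Every inner step then has $\sigma_k\le\sigma$, since a fast one has $\sigma_k=O(\eta)$.

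Let $K_1$ be a large constant, to be chosen before $\tau$. Until a safe inner step with $\xi_2>K_1$ occurs, (14) and Lemma 2.2(3) give
$$h\le\bar h:=CG^Ce^{CK_1}.$$
For small $\eta$ we have $\Gamma/G>\bar h$, so such a step exists. Let $k_*$ be the first one, and put $h_*=h_{k_*}\le\bar h$.

Take $\tau$ small compared with $K_1/\bar h$. At step $k_*$, (15) gives $-\xi_1\ge cK_1/h_*$, and then $-g_1\ge cK_1/h_*$. Here and in (20), $c$ and $C$ do not depend on $K_1$. With $g_1$ evaluated at step $k_*$, define
$$\psi=-g_1/2\in[cK_1/h_*,\,1/2),\qquad\omega=\max\{\gamma,\ \sigma/(1-\psi)\}\le1.$$

We claim that $x_1y_1\ge\omega\mu$ and $h\ge h_*$ at all iterates from $k_*$ to $k_2$. At $k_*$ this holds because $x_1y_1/\mu=\sigma/(1-2\psi)$ and $x_1y_1/\mu\ge\gamma$.

Suppose the claim holds at some $k<k_2$. Then $g_1\le\sigma/\omega-1\le-\psi$. By (15) and the choice of $\tau$, we have $\xi_1\le-c\psi$. Hence

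$$\xi_2\ge cK_1\frac{h_k}{h_*}-C\ge K_0\frac{h_k}{h_*},\tag{20}$$

provided $K_1$ was chosen large enough. So $h$ increases, and Lemma 5.4(1) completes the induction.

By (20) and Lemma 5.4(2), every inner step from $k_*$ onward is blocked. Each safe inner step after $k_*$ therefore satisfies
$$h_{k+1}-h_k=h_k\alpha_k\xi_2\le Ch_k/\xi_2\le C\bar h.$$
Step $k_*$ and the fast inner steps number at most $C$, and each multiplies $h$ by at most $G$. Consequently
$$\Gamma/G\le h_{k_2}\le G^C\bar h\,(1+CN).$$
The numbers $K_1$, $\bar h$ and $\tau$ are now fixed, and $\Gamma=\tau^2(9\epsilon)^{-1/2}$. This proves Statement 2. □

The proof works for any $\eta\in[9\epsilon,36\epsilon]$. For a rational matrix and box, $q$ can therefore be chosen with $O(\log(1/\epsilon))$ bits. The bound in Statement 2 is then exponential in the length of the input, although the matrix is fixed.

Finally, we show that the exponent $1/2$ cannot be increased.

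**Theorem 5.5** *Let $M=\begin{pmatrix}0&0\\1&1\end{pmatrix}$, which is row sufficient but not sufficient, and let the box be $\mathbb R^2_+$. Fix the starting point, the parameters, and a bounded set of feasible $q$. For $\epsilon\in(0,1]$, every run with fixed centering achieves $\phi_k\le\epsilon$ within $C\epsilon^{-1/2}$ iterations.*

**Proof** For $\eta\le\phi_0$, consider a stretch of consecutive safe steps along which $\phi\in(\eta,2\eta]$. We show that it has $O(\eta^{-1/2})$ steps. Only $O(1)$ fast steps start in this range, so summing over $\eta=2^j\epsilon$, $j\geq0$, proves the theorem.

On the stretch, $x_iy_i\asymp\eta$ and $\sum\alpha_k\le C$. A step multiplies each product $x_iy_i$, and hence $\mu$, by at most $e^{C\alpha_k}$, because
$$(1+\alpha\xi_i)(1+\alpha\zeta_i)\le(1+\alpha g_i/2)^2.$$
So $\log(x_1^ky_1^k)$ and $\log\mu_k$ have total variation $O(1)$ over the stretch. The same then holds for $g_1$.

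Feasibility means $q_1\ge0$. Therefore
$$\zeta_1=-\frac{\nu(y_1^0-q_1)}{\nu y_1^0+(1-\nu)q_1}$$
is bounded and monotone in $\nu$. It follows that $\xi_1=g_1-\zeta_1$ is bounded and has total variation $O(1)$.

Put $s=y_2-x_2=x_1+q_2+\nu r_2^0$ and $R=(s^2+\eta)^{1/2}\asymp x_2+y_2$. We have the two expressions
$$\Delta s=y_2g_2-(x_2+y_2)\xi_2,\qquad\Delta s=x_1\xi_1-\nu r^0_2=-q_2\xi_1+O(R).$$
The first, with Lemma 2.2(4), gives $c\le\alpha_k(1+(\Delta s)^2/R^2)$. The second gives $(\Delta s)^2\le-2q_2\xi_1\Delta s+CR^2$.

Let $F(s)=\eta^{-1/2}\arctan(s\eta^{-1/2})$, so that $F'=R^{-2}$. By Lemma 2.2(3) and $x_2y_2\asymp\eta$, the quantity $R$ changes by at most a constant factor within a step. The mean value theorem therefore gives $F(s_{k+1})-F(s_k)=\alpha_k\Delta s/\tilde R^2$ with $\tilde R\asymp R$. Combining these relations,
$$c\le\alpha_k+\alpha_k(\Delta s)^2/\tilde R^2\le C\alpha_k-2q_2\xi_1^k\big(F(s_{k+1})-F(s_k)\big).$$
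Sum over the stretch. Since $|F|\le2\eta^{-1/2}$ and $\xi_1$ is bounded with total variation $O(1)$, summation by parts bounds the right side by $C\eta^{-1/2}$. □

## 6 Summary and Conclusions

For the algorithms studied in [BF93], the starting point may be arbitrary, but the matrix is subject to exact limits. Among $P_0$-matrices, the merit function tends to zero on all feasible box-constrained problems precisely for the row sufficient ones. On any given box and from any given positive starting point, it does so at a linear rate that is uniform over bounded sets of feasible right-hand sides precisely for the sufficient ones. Outside that class, fixed centering costs at least order $\epsilon^{-1/2}$ iterations in the worst case, and this order is attained.

Two limits on the scope should be noted. For links of Type I, the hard right-hand side depends on $\epsilon$, so we have not shown that an individual convergent run can be sublinear. Also, the bounds concern Algorithm 1, and make no claim about other methods, such as those with pure centering steps or regularization.
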